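# Late Flocks and Arbitrary Schedules in the Stackelberg Flocking Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $n$-agent version of the flock formation game of Wang, Moharrami and Liu, in which agents choose arrival times in order of strength. With two agents nobody arrives after the optimal time, and the same was asserted for any number of agents. We show that, on open sets of parameters, the entire population arrives late by an arbitrarily large amount. In continuous time this holds for every $n\ge4$, in every sufficiently accurate approximate subgame perfect equilibrium (SPE). In discrete time it holds for every $n\ge3$, in every SPE, and the delay approaches a general upper bound. We also show that in discrete time any schedule of $n-1$ agents without late arrivals, together with a weakest agent at the optimal time, is the unique SPE outcome of some game. This determines the number of equilibrium arrival patterns up to a factor $O(n)$.

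## I. Introduction

Migrating birds are safer in company, but the first to arrive take the best territories. Kokko [3] modeled the competition for early arrival as a sequential game. Wang, DuBay and Liu [2] added a predation risk that is shared by agents arriving at exactly the same time. Wang, Moharrami and Liu [1] let agents share the risk within a time window, and classified the two-agent equilibria in continuous and discrete time.

In all of these two-agent equilibria, nobody arrives after the optimal time $t_o$. Wang and Liu [4] show the same for two agents who also choose routes. The conclusion of [1] states, without proof, that the property extends to $n$ agents in both time settings. This is plausible, since a late agent pays for the deviation and falls behind in the competition.

We ask how far the two-agent picture extends, and give three constructions.

- In continuous time with $n\ge4$, there are games in which every agent is arbitrarily late in every sufficiently accurate approximate SPE (Theorem 1).
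- In discrete time with $n\ge3$, there are games whose unique SPE outcome is a single, arbitrarily late flock. The territorial differences can be arbitrarily small, and the delay is then asymptotically the largest possible (Theorem 2).
- In discrete time, the $n-1$ strongest agents can be made to follow any prescribed schedule without late arrivals (Theorem 3).

The statement in [1] therefore cannot be repaired by allowing a bounded delay, or by requiring only that somebody is on time. The two-agent theorems of [1] are unaffected.

The late equilibria arise because the leader exploits the weakest agent's willingness to leave the flock. The third construction uses preemptive bidding, an idea familiar from sequential all-pay auctions [5] and from the tipping points of [1]. It extends the rounding effect visible in the example of [1].

Section II gives the model. Sections III and IV treat continuous and discrete time. Section V compares the results with the two-agent game, and Section VI concludes. Complete proofs are in the Appendix.

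## II. Game Model and Preliminaries

There are $n$ agents with strengths $\beta_1>\dots>\beta_n>0$, and territories with qualities $E_1>\dots>E_n$. We shift time so that $t_o=0$. Adding a constant to all qualities changes nothing, so we take $E_n=0$. Agent $i$ chooses $t_i\in\mathbb R$ in the continuous-time game and $t_i\in\mathbb Z$ in the discrete-time game.

### A. Assumptions

1. Agents choose in the order $1,\dots,n$, and each observes the earlier choices. Agent 1 is the *leader*.
2. Agents are ranked by arrival time, with ties going to the stronger agent.
3. The agent of rank $k$ obtains $E_k$.

### B. The utility function

As in [1],
$$u_i=E_{\mathrm{rank}(i)}-\frac{t_i^2}{\beta_i}-\frac{r}{|\{j:|t_j-t_i|\le1\}|},\qquad r>0.$$

Agent $i$ *misses* agent $j$ if $|t_i-t_j|>1$. Missing $m$ agents raises the risk above its minimum by
$$L_m=\frac r{n-m}-\frac rn .$$
We write $R=L_{n-1}=r-r/n$ for the full benefit of flocking. An agent of rank $k$ that misses $m$ agents has *score* $E_k-L_m$. Its *payoff* is its score minus its travel cost. The payoff equals $u_i+r/n$, so we use it in place of $u_i$.

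All strategies are pure. In discrete time an SPE exists by backward induction. In continuous time a follower may have no best response, which [1] handles by letting it arrive an infinitesimal amount earlier. We use $\varepsilon$-SPEs: after every history, the mover can gain at most $\varepsilon$ by deviating. These exist for every $\varepsilon>0$ by backward induction, and every exact SPE is one.

Theorems 1 and 2 use strengths
$$\beta_n=\beta,\qquad \beta_i=\beta/\lambda_i\quad(i<n),\qquad 0<\lambda_1<\dots<\lambda_{n-1}<1 .$$
Here $\beta$ grows while $r$, the $E_k$ and the $\lambda_i$ stay fixed. We call agents $1,\dots,n-1$ *strong*.

### C. An upper bound on the delay

The *delay* of an outcome is $D=\min_i t_i$. If $D>0$, moving every arrival forward by $D$ preserves all ranks and flocks and benefits every agent.

**Proposition 1.** *In either time setting, every $\varepsilon$-SPE ($\varepsilon\ge0$) has $D\le\sqrt{\beta_n(R+\varepsilon)}$.*

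*Proof.* Suppose $t_n>0$. By moving to $0$, agent $n$ does not worsen its rank, saves $t_n^2/\beta_n$, and raises its risk by at most $R$. ∎

## III. The Continuous-time Game

Let $\sigma=E_1-L_1$ be the score of an agent that arrives first and misses one other agent.

**Theorem 1.** *Let $n\ge4$, and suppose that*
$$E_3<\sigma<E_2,\qquad 3E_2<\lambda_1E_1, \tag{1}$$
$$E_2+\lambda_{n-1}r<L_1,\qquad E_1+\lambda_{n-1}r<L_2-L_1. \tag{2}$$
*For all sufficiently large $\beta$ and sufficiently small $\varepsilon>0$, every $\varepsilon$-SPE of the continuous-time game satisfies*
$$t_i\ge\sqrt{\beta(R-2E_1)}\qquad\text{for all }i.$$

The conditions can be met for every $n\ge4$ and $r>0$. Choose the $\lambda_i$ small, then $E_2$ small, then $E_1\in(L_1,L_1+E_2)$, and finally $E_3,\dots,E_{n-1}$ small. Since $E_1<L_2-L_1=r/((n-1)(n-2))$, the delay is within a factor $1-O(n^{-2})$ of the bound in Proposition 1.

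*Proof Sketch.* The best territory is worth slightly more than one companion. If the leader arrives around $0$, a follower therefore leaves the leader's window to take it. The leader can instead arrive so late that agent $n$ follows only if it gets one of the two best territories and misses nobody. Agent 2 then takes the best territory, the other agents leave the second to agent $n$, and the leader keeps all its companions.

Making agent $n$ this demanding is cheaper on the late side. By staying at $0$, it gets the best territory if the flock is late and the worst if the flock is early. Appendix B gives the full proof.

**Example III.1.** Take $n=4$, $r=12$, $E=(1.01,\,0.015,\,0.005,\,0)$ and $\lambda=(\frac1{20},\frac1{19},\frac1{18})$. For large $\beta$ and small $\varepsilon$, all four agents arrive after $2.64\sqrt\beta$. The upper bound on the delay is about $3\sqrt\beta$.

## IV. The Discrete-time Game

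In discrete time three agents suffice, and the outcome can be given exactly.

**Theorem 2.** *Let $n\ge3$, and suppose that*
$$E_1-E_2<\lambda_1E_1,\qquad \lambda_1r<E_2-E_3,\qquad E_1+\lambda_{n-1}r<L_1. \tag{3}$$
*Let $\beta$ be sufficiently large, with $\sqrt{\beta(R-E_1+E_2)}$ not an integer, and let $T$ be its ceiling. Then every SPE of the discrete-time game has the outcome*
$$(t_1,\dots,t_{n-1},t_n)=(T+1,\dots,T+1,T).$$

*Proof Sketch.* At time $T$, agent $n$ joins the flock only if it arrives first. If the leader chooses $T+1$, the other strong agents must line up behind it to keep agent $n$, so the leader obtains $E_2$. A less extreme time lets two agents overtake it. An early time that prevents this costs too much. Appendix C gives the full proof.

To satisfy (3), choose any $E_2<L_1/2$ and any lower qualities, then the $\lambda_i$ small, and finally $E_1$ close to $E_2$. Letting $E_1\to0$ gives the following.

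**Corollary 1.** *Fix $n\ge3$ and $r>0$. The supremum of $D/\sqrt{\beta_nR}$ over SPE outcomes of discrete-time games is exactly $1$. This remains true if $E_1-E_n$ is restricted to be below any given positive number.*

No agent is late when $n=2$ [1, Theorem 2], so three is the least number of agents for which this can happen.

**Example IV.1.** Take $n=3$, $r=6$, $E=(0.5,\,0.48,\,0)$ and $\lambda=(\frac1{15},\frac1{14})$. Then $T=\lceil\sqrt{3.98\,\beta}\,\rceil$, against the upper bound $\sqrt{4\beta}$.

We next consider schedules in which nobody is late.

**Theorem 3.** *Let $n\ge2$, and let $k_1,\dots,k_{n-1}$ be any nonnegative integers. There is a nonempty open set of parameters for which every SPE of the discrete-time game has the outcome $(-k_1,\dots,-k_{n-1},0)$.*

*Proof Sketch.* Take nearly equal strengths and a small risk. Set each quality slightly above the travel cost of its intended arrival time. That time then secures the territory, because one step earlier is unprofitable. The small surpluses can be ordered freely, and the agents pick the territories in decreasing order of surplus. Appendix D gives the full proof.

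The *pattern* of an outcome records, for each pair of agents, whether they arrive simultaneously, which is earlier if not, and whether they miss each other. Let $N_m$ be the number of patterns of all vectors in $\mathbb Z^m$.

**Corollary 2.** *For $n\ge2$, the number of patterns of SPE outcomes of $n$-agent discrete-time games lies between $3N_{n-1}$ and $N_n$, where*
$$N_m\sim\frac{m!}{6\,(\ln\frac32)^{m+1}}.$$
*The two bounds differ by a factor $O(n)$.*

*Proof.* A pattern is an ordered partition into blocks of simultaneous arrivals, with each gap between consecutive blocks marked "$1$" or "at least $2$". Hence
$$\sum_{m\ge1}N_m\frac{z^m}{m!}=\sum_{b\ge1}2^{b-1}(e^z-1)^b=\frac{e^z-1}{3-2e^z}.$$
The simple pole at $\ln\frac32$ gives the asymptotic formula. By Theorem 3, every pattern of the first $n-1$ agents occurs with its last block at $0$, at $-1$, and at $-2$. These three choices give distinct $n$-agent patterns. ∎

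## V. Discussion

Table I compares the results with the two-agent game.

**TABLE I: Equilibrium outcomes that occur for suitable parameters**

| Game | Two agents [1] | Continuous time | Discrete time |
|---|---|---|---|
| Late arrival | never | all agents, for $n\ge4$ | all agents, for $n\ge3$ |
| Supremum of $D/\sqrt{\beta_nR}$ | no delay | $1-O(n^{-2})$, as $\varepsilon\to0$ | $1$ |
| Number of patterns | 4 in discrete time | not studied | between $3N_{n-1}$ and $N_n$ |

The late equilibria do not depend on favorable tie-breaking, since the theorems cover every equilibrium. Conditions (1)–(3) are strict and do not involve $\beta$, so they need no further tuning as the delay grows. They do require a weakest agent that is much weaker than the others. In Theorem 2, this agent spends $R-(E_1-E_2)+o(1)$ on travel, which is almost its entire benefit from flocking.

Corollary 2 limits any extension of the five-type classification in [1]. A list of the $n$-agent equilibrium patterns must contain an $\Omega(1/n)$ fraction of all conceivable patterns.

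## VI. Conclusion

For suitable parameters, an entire population arrives late in equilibrium, by almost as much as its weakest member can tolerate. This happens with four or more agents in continuous time, and with three or more in discrete time. In discrete time, the model also places no restriction on the early arrival times of all but the weakest agent. We have not determined whether three agents suffice for late arrival in continuous time.

## Appendix

### A. Estimates common to Theorems 1 and 2

Fix an equilibrium. A mover *secures* a result at time $t$ if it obtains that result by choosing $t$ while later agents follow their strategies. Terms $o(1)$ vanish uniformly as $\beta\to\infty$ and $\varepsilon\to0$. Both theorems have $E_1<r/n$, so $E_1<R$ and $R+E_1<r$.

Write $y=t_1$. In this subsection and in all the lemmas, we assume $y^2\le r\beta$. A time is *near* if it is within $4$ of $y$. An agent's travel costs at two near times differ by $o(1)$. A strong agent's cost at a near time is at most $\lambda_{n-1}r+o(1)$. This gives our first estimate.

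**(F1)** Suppose a mover can secure score $s$ at a near time. If its equilibrium time is near, its score is at least $s-o(1)$. If it is strong, its score is at least $s-\lambda_{n-1}r-o(1)$ wherever it arrives.

Define the outside payoff $Q$ and the reservation score $\Omega$ of agent $n$ by
$$Q=\begin{cases}E_1-R,&y>0,\\-R,&y\le0,\end{cases}\qquad \Omega=Q+\frac{y^2}{\beta}.$$

Suppose all strong agents arrive within $3$ of $y$. Agent $n$ can obtain payoff at least $Q-o(1)$, by choosing $\min\{0,y-5\}$ if $y>0$ and choosing $0$ otherwise. At a time that is not near, it is alone and has payoff at most $Q$. The one exception is that for $y\le0$ it may come first, with payoff at most $E_1-R-y^2/\beta$. Hence, for any fixed $\eta>0$, we have the following.

**(F2)** Suppose all strong agents arrive within $3$ of $y$.

- (a) If agent $n$ is near, its score is at least $\Omega-o(1)$.
- (b) If some near time gives it score at least $\max\{0,\Omega+\eta\}$, it is near.
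- (c) If $y\le0$, $\Omega\ge0$ and it is not near, then it is last.

### B. Proof of Theorem 1

Fix $\eta>0$ such that any two of $E_1,\dots,E_n,\sigma$ differ by at least $4\eta$. An agent *does well* if it misses nobody, or if it is first and misses exactly one agent. Every other result has score at most $\max\{E_2-L_1,\,E_1-L_2\}$. Thus (2) and (F1) give the following, for a mover that is strong or whose equilibrium time is near.

**(F3)** If the mover can secure no misses at a near time, it does well. If it can secure at most one miss at a near time, it misses at most one agent.

The lemmas describe the equilibrium continuation from any history satisfying their hypotheses. In each, $p\in[y-1,y]$. Lemmas 1–3 use backward induction on the mover.

**Lemma 1.** *Suppose all agents so far are within $1$ of $p$, and two are exactly at $p$. Then each later strong agent arrives within $1$ of $p$ and misses at most one agent. Agent $n$, if near, also arrives within $1$ of $p$.*

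*Proof.* A time more than $1$ from $p$ misses two agents. By choosing $p$, agent $n$ misses nobody, and by induction a strong mover misses at most agent $n$. Apply (F3). The resulting move preserves the hypothesis. ∎

**Lemma 2.** *Let $\Omega\le-\eta$. Suppose all agents so far are within $1$ of $p$, at least one is at or before $p$, and at least two are at or after $p$. Then each later agent arrives within $1$ of $p$ and does well.*

*Proof.* By induction the mover secures no misses at $p$. If it is agent $n$, it is near by (F2b). So it does well.

If it misses nobody, it is within $1$ of agents on both sides of $p$, hence within $1$ of $p$. If it is first with one miss, it is before $p$. It is not before $p-1$, where it would miss two agents. In both cases the hypothesis is preserved. ∎

**Lemma 3.** *Suppose all agents so far lie in $[p,p+1]$, with both endpoints occupied. Let $k$ be the number at $p$, and call those at $p+1$ anchors. Assume one of the following:*

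- *(H1) $\Omega\le E_{k+1}-\eta$;*
- *(H2) there is exactly one anchor, and $\Omega\le\sigma-\eta$.*

*Then the final outcome has one of two forms:*

- *(I) all agents lie in $[p,p+1]$;*
- *(II) there is exactly one anchor, and the first arrival is before $p$ and misses only this anchor.*

*In both forms, every agent in $[p,p+1)$ misses nobody. Under (H2), in form (II), either agent $n$ is the only agent before $p$, or it arrives at or after $p$.*

*Proof.* In form (II), all agents but the anchor lie within $1$ of the first arrival, and hence within $1$ of one another. This proves the claim about misses. It also shows that all agents lie in $[p-1,p+1]$.

Let the mover be agent $n$. It gets score $E_{k+1}$ at $p$, with no misses. With one anchor, it gets score $\sigma$ just before $p$. So it is near by (F2b) and does well by (F3). This gives (I) or (II).

Let the mover $l$ be strong. Choosing $p+\frac12$ preserves the hypothesis and so secures no misses. Hence $l$ does well. If it is first with one miss, we have (II). Otherwise it misses nobody and lies in $[p,p+1]$. Induction then applies, unless its move makes both hypotheses fail.

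In that case $l$ is at an endpoint, and the new number $k'$ of agents at $p$ satisfies $\Omega>E_{k'+1}-\eta$. Either hypothesis implies $\Omega\le E_2-\eta$, so $k'\ge2$. Agent $n$ is near, because $l$ misses nobody.

- If $t_l=p+1$, nobody arrives before $p$. By Lemma 1 nobody arrives after $p+1$. This is (I).
- If $t_l=p$, everybody is within $1$ of $p$, so agent $n$ does well. If it is first with one miss, we have (II). Otherwise it misses nobody and arrives at or after $p$. A strong agent before $p$ would leave it a score of at most $E_{k'+2}<\Omega-3\eta$, contrary to (F2a). So we have (I).

Finally, assume (H2) and (II), and suppose some strong agent arrives before $p$. The first mover to do so faces a history satisfying (H2), so it does well. Since it misses the anchor, it is ranked first. Agent $n$ could miss nobody at $p$, so it also does well. It is not first, so it misses nobody and arrives at or after $p$. ∎

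**Lemma 4.** *Let $y\le0$ and $\Omega\ge(\sigma+E_2)/2$. If agent 2 chooses $p=y-1$, it finishes first and misses at most one agent.*

*Proof.* Suppose all agents are within $3$ of $y$, except possibly agent $n$, and agent $n$ is near. By (F2a), it misses nobody and has rank at most $2$. It cannot be before $p$, where it would miss the leader. Therefore:

$(*)$ if agent $n$ is near, it misses nobody and agent 2 is the only agent ahead of it.

Suppose some strong agent arrives outside $[p,y]$, and let $l\ge3$ be the first mover to do so. Consider its deviation to $p$. By Lemma 1 and $(*)$, agent $n$ is then not near, so it is last by (F2c). Every later strong agent misses only agent $n$, by Lemma 1. It is therefore within $1$ of the leader, and does not overtake $l$. So $l$ secures one miss and rank at most $l-1$.

By (F3), $l$ misses at most one agent in equilibrium. If $t_l<p$, it misses only the leader. Then all agents are within $3$ of $y$, contrary to $(*)$. If $t_l>y$, it misses only agent 2, is near, and has rank at least $l$, contrary to (F1).

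Hence all strong agents lie in $[p,y]$. The conclusion follows from $(*)$ and (F2c). ∎

We now prove the theorem in three steps.

**Step 1: a late choice available to the leader.** Consider the time $y>0$ with $\Omega=(\sigma+E_2)/2$. It satisfies $y^2/\beta<R-E_1+E_2$.

If agent 2 chooses $p=y-1$, then (H1) holds with $k=1$. In form (II), agent $n$ would be near with score at most $\max\{\sigma,E_3\}$, contrary to (F2a). So the outcome has form (I), and agent 2 secures score $E_1$.

Since $E_1-\lambda_{n-1}r>E_2>\sigma$, (F1) shows that agent 2 is first and misses nobody in the equilibrium continuation. Then nobody misses anybody, and the leader's score is at least $0$. For small $\varepsilon$, the leader's equilibrium payoff therefore exceeds
$$-\lambda_1(R-E_1+E_2). \tag{4}$$

From now on, $y$ is the leader's equilibrium time. By (4) and (2), the leader does well. There are two possibilities.

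- It is first and misses nobody. Agent $n$ is then within $1$ of $y$ and could obtain at least $-R$ at time $0$. So $t_n^2/\beta\le R+E_1+\varepsilon$.
- Its score is at most $E_2$. Then (4) and (1) give $y^2/\beta<R-E_1+2E_2/\lambda_1<R-E_1/3<R-\eta$.

In both cases $y^2\le r\beta$. In the second case, $y\le0$ implies $\Omega\le-\eta$.

Step 2 excludes $\Omega\le-\eta$, and Step 3 excludes the first case when $y\le0$. It then follows that $y>0$ and $y^2/\beta>R-E_1-\eta$. Since the leader does well, nobody arrives before $y-1$. This proves the theorem for large $\beta$.

**Step 2: $\Omega\le-\eta$ is impossible.** Suppose agent 2 chooses $y-1$. By Lemma 2 with $p=y-1$, it misses nobody. Any agent ahead of it misses the leader and does well, so is first. Thus agent 2 secures score at least $E_2$, and does well in equilibrium.

Agent 2 is near: either it misses nobody, or it is first and then the leader misses nobody. By (F1), it misses nobody and has rank at most $2$.

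Agent 3 is strong, since $n\ge4$. Let $q=\min\{t_1,t_2\}$, and suppose agent 3 chooses $q-1$. By Lemma 2 with $p=q$, all later agents rank behind it and miss nobody. Agent 3 is then first with at most one miss, so it secures $\sigma>E_3$. In equilibrium it is within $1$ of agent 2. By (F1), it also has rank at most $2$.

The leader is therefore not first. It misses nobody, and $t_2,t_3\in[y-1,y)$. By Lemma 2 with $p=t_2$, each agent $l\ge4$ can secure no misses and a rank ahead of the leader by choosing $t_2$. By (F1), none of these agents is last.

So the leader is last, and all other agents lie in $[y-1,y)$. Agent $n$ has score at most $E_3$. By arriving just before all the others, it would miss at most the leader and obtain at least $\sigma$. This contradicts (F1).

**Step 3: if $y\le0$, the leader is not first with no misses.** Suppose it is, so that all agents lie in $[y,y+1]$.

If $\Omega\ge(\sigma+E_2)/2$, agent $n$ has rank $2$ by (F2a). Agent 2 then has score at most $E_3$, although it secures $\sigma$ by Lemma 4. Hence $\Omega<(\sigma+E_2)/2\le E_2-2\eta$.

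Let $k$ be the number of strong agents at $y$. Agent $n$ has rank at least $k+1$, so $\Omega\le E_{k+1}+o(1)$. There is a strong anchor at $y+1$, since otherwise agent $n$ could be first with no misses. Agent $n$ is not an anchor, since time $y$ would give it a better rank with no misses.

Let $z$ be the last anchor to move. It has rank $n$. In each of the following cases, we find a deviation that contradicts (F1).

*Case (1): $z$ is the only anchor.* Let $s<y+1$ be the latest arrival among its predecessors, and let $z$ choose $p=s-1$. It is alone at $p$, so (H1) holds. By Lemma 3 it misses nobody, and it is not last.

*Case (2): there are at least two anchors, and $\Omega\le E_{k+1}-\eta$.* Let $z$ choose $y+\frac12$. Then (H1) holds with $p=y$. Again $z$ misses nobody and is not last.

*Case (3): there are at least two anchors, and $\Omega>E_{k+1}-\eta$.* Then $k\ge2$, so $\Omega\le E_3+o(1)\le\sigma-\eta$. Let $j$ be the second anchor to move. Its rank is at least $k+3$, because the $k$ strong agents at $y$, agent $n$ and the first anchor are all ahead of it.

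Let $j$ choose $y$ instead. Now (H2) holds with $p=y$, so $j$ misses nobody. If no strong agent arrives before $y$, its rank is at most $k+2$. Otherwise, Lemma 3 places agent $n$ at or after $y$, and so behind $j$. By (F2a), agent $n$ has rank at most $k+1$. In either event, $j$ improves its rank. ∎

### C. Proof of Theorem 2

Call a history *open* if the leader is at $y$, all other agents so far are at $y-1$ or $y$, and the number $k$ at $y-1$ satisfies
$$E_{k+1}-(y-1)^2/\beta>Q. \tag{5}$$

At an open history, agent $n$ chooses $y-1$. Indeed, every other near time gives it rank $n$ or a negative score. Times that are not near are worse, by (5) and the bounds preceding (F2).

By (3) and (F1), a strong mover that can secure no misses at a near time has no misses in equilibrium.

**Lemma 5.** *After an open history with $k\ge1$, all agents arrive at $y-1$ or $y$.*

*Proof.* We use backward induction. A strong mover $l$ secures no misses by choosing $y$, which keeps the history open. So it misses nobody in equilibrium, and chooses $y-1$ or $y$. If the history remains open, we are done.

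Otherwise $t_l=y-1$, and (5) fails for $k'=k+1$. This forces $(y-1)^2/\beta\ge R-E_1$, so $|y|$ is large. Everybody is within $1$ of $y-1$, and therefore agent $n$ can obtain exactly $Q$ at time $0$. It could also miss nobody at $y-1$, so by (F1) it misses nobody.

If a strong agent arrived at $y-2$, agent $n$ would be at $y-1$ with rank at least $k'+2$. Its payoff would be less than $Q$, a contradiction. ∎

Put $\gamma=E_1-E_2$. By the choice of $T$,
$$(T-1)^2/\beta<R-\gamma<T^2/\beta=R-\gamma+o(1).$$
If all strong agents arrive at time $2$ or later, agent $n$ can obtain $E_1-R$ at time $0$. Since $E_2-T^2/\beta<E_1-R$, it then arrives at a time $t\ge T$ only if it is ranked first. We consider the leader's choices in turn.

**Case (1): $y=T+1$.** We show by backward induction that if all agents so far are at $y$, then the remaining strong agents choose $y$ and agent $n$ chooses $T$. For agent $n$ this holds because the history is open with $k=0$.

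A strong mover secures no misses at $y$, and so misses nobody in equilibrium. All agents then lie in $[T-1,T+3]$. If agent $n$ missed anybody, its payoff would be at most $E_1-L_1-R+\gamma+o(1)<E_1-R$. So it misses nobody, arrives at or after $T$, and is first.

Agent $n$ loses all ties, so all other agents arrive exactly one unit after it. They therefore arrive at $y$, which completes the induction.

The leader's payoff is
$$U^*=E_2-\lambda_1(T+1)^2/\beta=E_2-\lambda_1(R-\gamma)-o(1).$$
By (3), $U^*>E_3\ge0$.

**Case (2): $y\ge T+2$.** If the leader misses somebody, its payoff is negative. Otherwise all agents arrive after $T$, so agent $n$ is first. The leader's payoff is then at most $E_2-\lambda_1y^2/\beta<U^*$.

**Case (3): $1\le y\le T$, or $y\le0$ and $(y-1)^2/\beta<R+E_2$.** Here $y^2\le r\beta$, and (5) holds with $k=1$. By Lemma 5, agent 2 secures first place with no misses at $y-1$. In equilibrium it therefore misses nobody, is near, and by (F1) is first. So $t_2=y-1$, and everybody is at $y-1$ or $y$.

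If the leader had rank $2$, agent $n$ would be at $y$ with rank $n\ge3$. It could then improve to rank $2$ by choosing $y-1$. Hence the leader's payoff is at most $E_3<U^*$.

**Case (4): $y\le0$ and $(y-1)^2/\beta\ge R+E_2$.** By (3), the leader's payoff is at most
$$E_1-\lambda_1(R+E_2)+o(1)=U^*+\gamma-\lambda_1E_1+o(1)<U^*.$$

The leader therefore chooses $T+1$, and Case (1) gives the outcome. ∎

### D. Proof of Theorem 3

Put $k_n=0$. Let $\rho(i)$ be the rank of agent $i$ in the target outcome, so that $\rho(n)=n$. Define
$$K_{\rho(i)}=k_i,\qquad V_{\rho(i)}=\frac{n-i}{n},\qquad E_j^\circ=K_j^2+V_j .$$
The $K_j$ are nonincreasing. The $E_j^\circ$ are strictly decreasing, since $0\le V_j<1$ and ties favor lower indices. Also $E_n^\circ=0$, and $V_j>0$ for $j<n$.

Choose $B$ with $B^2>2E_1^\circ+4$, and let $\delta=1/(4n(B^2+2))$. Consider any game with $|E_j-E_j^\circ|<\delta$, $|1/\beta_i-1|<\delta$ and $r<\delta$. These inequalities define a nonempty open set of admissible parameters.

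No mover chooses $|t|>B$, since $t=0$ is better whatever follows. For $|t|\le B$, its utility differs by less than $1/(2n)$ from
$$W=E^\circ_{\mathrm{rank}}-t^2\in\tfrac1n\mathbb Z .$$
Hence, in every subgame, each mover maximizes $W$ over these times, given the continuation. Choosing $0$ secures $W\ge0$. Since $V_j<1$, we obtain:

$(**)$ in any equilibrium continuation, a mover that ends with rank $j$ has $|t|\le K_j$.

**Step 1: the agent of rank $j$ arrives at $-K_j$.** Consider agent $i$ on the equilibrium path. Let $j\le i$ be the least index such that fewer than $j$ of its predecessors arrive at or before $-K_j$.

Suppose agent $i$ chooses $-K_j$. It is then $j$-th among the first $i$ agents. For every $h\le j$, the $h$-th of these agents arrives at or before $-K_h$. No later mover can enter the first $j$ ranks: the best-ranked one to do so, with rank $h$, would arrive strictly before $-K_h$, contrary to $(**)$. Thus agent $i$ secures $W=V_j$.

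For $i<n$ this value is positive, whereas the last-ranked agent has $W\le0$. So agent $n$ is last, and its index $j$ must be $n$. This means that, for every $h<n$, at least $h$ agents arrive at or before $-K_h$. Together with $(**)$, the agent of rank $h$ arrives exactly at $-K_h$ and has $W=V_h$, for every $h\le n$.

**Step 2: agent $i$ has rank $\rho(i)$.** We use induction on $i$. Suppose agents $1,\dots,i-1$ have their target ranks and times, and let agent $i$ choose $-k_i$. We claim that every agent $j\le i$ then ends with rank at most $\rho(j)$.

Otherwise, choose a counterexample $j$ with $\rho(j)$ smallest. Let $l$ be the agent holding rank $\rho(j)$, which is ahead of $j$.

- If $l>i$, then $t_l<-K_{\rho(j)}$, contrary to $(**)$.
- If $l\le i$, then $\rho(l)<\rho(j)$, so $l$ is a counterexample with a smaller target rank.

This proves the claim, so agent $i$ secures $W\ge V_{\rho(i)}$. Among the ranks not held by its predecessors, $\rho(i)$ has the strictly largest value of $V$. By Step 1, agent $i$ has rank $\rho(i)$ and arrives at $-k_i$. ∎
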